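# THE ORDER OF APPROXIMATE EQUILIBRIA IN A ROBUST NASH-COURNOT GAME WITH COLUMNWISE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the robust Nash-Cournot game of Han, Lo, Sun and Yang on $m$ parallel links, with prescribed individual demands and a nonnegative positive definite cost matrix. When the columns of the matrix and the opponents' flows are both uncertain, those authors obtain only a second-order cone relaxation of the equilibrium problem. We determine, up to an absolute constant, the best guarantee that any method can give. There are two-player games in which every profile lets some player reduce her worst-case cost by a factor larger than $\frac15(m-4)^{1/5}$. Conversely, every such game, with any number of players, has a $170\,m^{1/5}$-approximate equilibrium. If only the columns are uncertain, the upper bound remains valid and we prove a lower bound of order $m^{1/11}$.

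**Key words:** *robust Nash-Cournot equilibria, approximate equilibria, columnwise uncertainty, nonconvex games*

**Mathematics Subject Classification:** *91A10, 90C17, 90C26, 90B18*

## 1 Introduction

Let $n\ge2$ players share $m$ parallel links between one origin and one destination. Player $k$ routes a prescribed demand $d_k>0$ by choosing a flow $v^k$ in
$$X_k=\{x\in R^m_+\mid e^\top x=d_k\},$$
where $e$ is the vector of ones. The total flow $v^{-k}=\sum_{l\ne k}v^l$ of her opponents lies in $W_k=\{w\in R^m_+\mid e^\top w=\sum_{l\ne k}d_l\}$, and her nominal cost is $(v^k)^\top A(v^k+v^{-k})$. She knows the $j$th column of $A$ only up to an error of Euclidean norm $\gamma_j$, and $v^{-k}$ only up to an error of norm $\rho_k$. Denoting the two uncertainty sets by $D_A$ and $V_k(\cdot)$, her worst-case cost is
$$f_k(x,w)=\max\{x^\top\hat A(x+\hat w)\mid \hat A\in D_A,\ \hat w\in V_k(w)\}.\tag{1.1}$$
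A profile $(v^1,\dots,v^n)$ is an *$\alpha$-equilibrium* if
$$f_k(v^k,v^{-k})\le\alpha f_k(x,v^{-k})\qquad\text{for all }k\text{ and all }x\in X_k.\tag{1.2}$$
For $\alpha=1$ it is a robust Nash-Cournot equilibrium.

This game is due to Han, Lo, Sun and Yang [3]. They reformulate a player's problem as a second-order cone program when only the opponents' flows, or only the individual entries of $A$, are uncertain. For uncertain columns they give relaxations [3, Properties 3.6 and 3.8], with no estimate of the error. We ask how far these relaxations can be improved.

Let $\alpha^*(m)$ be the infimum of the numbers $\alpha$ for which every game on $m$ links, with $A$ positive definite and entrywise nonnegative, has an $\alpha$-equilibrium. Our main result is
$$\tfrac15(m-4)^{1/5}\ \le\ \alpha^*(m)\ \le\ 170\,m^{1/5}\qquad(m\ge5).\tag{1.3}$$
Thus robust equilibria need not exist, and no relaxation, whatever its size, can guarantee a factor $o(m^{1/5})$. The lower bound needs only two players and a symmetric matrix. The upper bound is independent of the number of players, the demands, the radii $\gamma_j,\rho_k$ and the asymmetry of $A$.

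Existence theorems for robust equilibria were proved by Hayashi, Yamashita and Fukushima [4] and by Aghassi and Bertsimas [1] for costs that are linear in a player's own strategy. Nishimura, Hayashi and Fukushima [7] treated convex costs. These theorems do not cover (1.1), because $x$ stands on both sides of a matrix $\hat A$ that may be indefinite. For nonconvex aggregative games, Liu, Oudjane and Wan [6] use convexification, following Starr [8], to obtain additive errors that vanish as the number of players grows. The multiplicative question has been studied for unsplittable weighted congestion games; see Christodoulou et al. [2]. Their nonexistence examples, like ours, set a heavy player against light ones. We know of no earlier nonexistence result or multiplicative existence bound for (1.1).

We also use convexification, but approximating the costs by convex functions can lose a factor of order $\sqrt m$. To reach $m^{1/5}$, we construct three coupled profiles by a single fixed point argument and show that one of them is an approximate equilibrium.

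Section 2 collects the properties of the worst-case cost. Section 3 contains the examples, including one in which all $\rho_k$ vanish. Section 4 proves the upper bound, and Section 5 states what remains open.

## 2 Preliminaries

### 2.1 The Worst-case Cost

The following assumption holds throughout. The norm $\|\cdot\|$ is Euclidean, and $\delta A^c_j$ is the $j$th column of $\delta A$.

**Assumption 2.1.**

(a) $V_k(w)=\{\hat w\in W_k\mid\|\hat w-w\|\le\rho_k\}$, where $\rho_k\ge0$.

(b) $D_A=\{A+\delta A\mid\|\delta A^c_j\|\le\gamma_j,\ j=1,\dots,m\}$, where $\gamma\in R^m_+$.

(c) $A$ has nonnegative entries, and $x^\top Ax>0$ for all $x\ne0$.

Parts (a) and (b) are Assumption 3.7 of [3], and they reduce to Assumption 3.5 there when all $\rho_k=0$. Part (c) is the hypothesis on $A$ in [3, Theorem 4.3].

In [3] only the total demand appears in the feasible set. A unilateral deviation cannot change a player's share of it, so the equilibria of [3] are ours, taken over all splits of the demand. Our statements concern a prescribed split. Otherwise, giving the whole demand to one player would always yield a trivial equilibrium.

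Since $x+\hat w\ge0$, the maximum over $D_A$ in (1.1) is attained at $\delta A=x\gamma^\top/\|x\|$. Put
$$\nu(x)=\|x\|,\qquad g(x)=\gamma^\top x,\qquad h(x)=\nu(x)g(x).$$
Then
$$f_k(x,w)=C_k(x,w)+h(x),\qquad C_k(x,w)=x^\top Ax+\max_{\hat w\in V_k(w)}\big(x^\top A\hat w+\|x\|\gamma^\top\hat w\big).\tag{2.4}$$

**Lemma 2.2.** *The function $C_k$ is positive and continuous on $X_k\times W_k$, is convex in $x$, and satisfies $C_k(x,w)\ge\nu(x)\gamma^\top w$. If $w,w'\in W_k$ and $w\le\lambda w'$ with $\lambda\ge1$, then $C_k(x,w)\le\lambda C_k(x,w')$.*

*Proof.* Positivity, convexity and the lower bound follow from (2.4) and Assumption 2.1(c).

Let $\hat w\in V_k(w)$ and $r=\|w-w'\|>0$. The point $w'+\frac{\rho_k}{\rho_k+r}(\hat w-w')$ lies in $V_k(w')$ and is within distance $r$ of $\hat w$. Hence $V_k$ is continuous in the Hausdorff metric, and $C_k$ is continuous.

Finally, if $w\le\lambda w'$ and $\hat w\in V_k(w)$, the point $\hat w'=w'+(\hat w-w)/\lambda$ satisfies $\hat w'\ge\hat w/\lambda\ge0$ and belongs to $V_k(w')$. Substituting it in (2.4) proves the last claim. □

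### 2.2 Mixtures of Flows

Let $\mu$ be a probability distribution on a finite subset of $X_k$. We write $\mu[\phi]$ for the mean of a function $\phi$, and $\langle\mu\rangle\in X_k$ for the barycenter of $\mu$. Inequalities between distributions are pointwise. By the convexity of $C_k$ and $\nu$,
$$f_k(\langle\mu\rangle,w)\le\mu[C_k(\cdot,w)]+\mu[\nu]\,\mu[g].\tag{2.5}$$
We have two ways to control the product. If $\nu$ varies by a factor at most $r$ on the support of $\mu$, then
$$\mu[\nu]\,\mu[g]\le r\,\mu[h].\tag{2.6}$$
Also, by Lemma 2.2,
$$\mu[\nu]\,\gamma^\top w\le\mu[C_k(\cdot,w)].\tag{2.7}$$
So mixing loses little unless the player's contribution $\mu[g]$ is much larger than the contribution $\gamma^\top w$ of all her opponents together.

We shall use Kakutani's theorem [5]: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

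## 3 Games without Approximate Equilibria

In both examples, a heavy player can concentrate her flow on a link $L$ with $\gamma_L=0$, or spread it over links $H_1,\dots,H_M$ with $\gamma_{H_i}=1$. The first choice makes $g$ small and the second makes $\nu$ small, while a balanced mixture makes neither small. A light player reacts in such a way that $L$ is expensive when it is used and cheap when it is not.

Each example has a parameter $t\to\infty$. The constants in $O(\cdot)$ depend only on $M$.

### 3.1 Uncertainty in the Columns and in the Opponents' Flows

**Theorem 3.1.** *For every $m\ge5$ there is a two-player game on $m$ links, satisfying Assumption 2.1 with $A$ symmetric, that has no $\frac15(m-4)^{1/5}$-equilibrium.*

*Proof.* Let $M=m-4$, $a=M^{1/10}$ and $\beta=a^2/5$. The links are $L,H_1,\dots,H_M,P,Q,Z$. Set
$$d_1=1,\qquad d_2=t^{-10},\qquad\rho_1=0,\qquad\rho_2=t^{-11},$$
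$$\gamma_L=\gamma_Z=0,\qquad\gamma_{H_i}=1,\qquad\gamma_P=a^{-3}t^{10},\qquad\gamma_Q=t^5.$$
Up to symmetry, the nonzero entries of $A$ are
$$A_{LL}=A_{H_iH_i}=t^{-1},\qquad A_{PP}=A_{QQ}=t^4,\qquad A_{ZZ}=t^{28},$$
$$A_{PH_i}=t,\qquad A_{QL}=t/a,\qquad A_{ZL}=A_{ZH_i}=t^{13}.$$
After symmetric scaling to unit diagonal, all off-diagonal entries are at most $t^{-1/2}$. Hence $A$ is positive definite for large $t$.

Suppose that a $\beta$-equilibrium $(x,d_2y)$ exists for arbitrarily large $t$, where $x$ and $y$ lie in the unit simplex. Let $s=\sum_ix_{H_i}$ and $\ell=x_L$. Let $c_1$ be the cost of Player 1, and let $c_2$ be the cost of Player 2 divided by $d_2$.

The set $V_2(x)$ contains both $x$ and $(1-\rho_2/2)x+(\rho_2/2)e_Z$, where $e_Z$ is the unit vector of link $Z$. Using these two points in (2.4), we get
$$c_2\ge t\,(s\,y_P+\ell\,y_Q/a),\qquad c_2\ge\tfrac12t^2(1-y_P-y_Q),\qquad c_2\ge\tfrac12t^{17}y_Z.\tag{3.8}$$
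Player 2 may move all her flow to $P$, or all of it to $Q$. In either case, perturbing $x$ within $V_2(x)$ changes her cost per unit by $O(\rho_2t^{10})=O(1/t)$. For large $t$, both $t^4x_P$ and $t^4x_Q$ are at most $\gamma^\top x$. Therefore
$$c_2\le\beta\big(t\min\{s,\ell/a\}+2\gamma^\top x+2\big).\tag{3.9}$$

Since $\gamma^\top x\le t^{10}$, (3.8) and (3.9) give $y_Z=O(t^{-7})$. Hence the entries of $A(d_2y)$ at $L$ and at the $H_i$ are $O(t^{-4})$. Moreover, $\gamma^\top(d_2y)=a^{-3}y_P+O(t^{-5})$. Player 1 may choose the uniform flow on the $H_i$, whose norm is $a^{-5}$, or put all her flow on $L$. It follows that
$$\max\{\ell,a^{-5}s\}\,(s+a^{-3}y_P)\le c_1\le\beta\min\{2a^{-5},\,a^{-3}y_P\}+O(1/t),\tag{3.10}$$
where the first inequality uses $\|x\|\ge\max\{\ell,a^{-5}s\}$.

In particular $c_1=O(1)$. As $c_1\ge t^{28}x_Z^2+m^{-1/2}\gamma^\top x$, we obtain $\gamma^\top x=O(1)$ and $x_P,x_Q,x_Z\to0$. Now (3.9) gives $c_2=O(t)$, and then (3.8) gives $y_P+y_Q\to1$.

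Along a subsequence, $(s,\ell,y_P,y_Q)$ converges to a point that we denote by $(s,\ell,p,q)$. It satisfies $s+\ell=p+q=1$ and, by (3.8)–(3.10),
$$\max\{\ell,a^{-5}s\}\,(s+a^{-3}p)\le\tfrac15\min\{2a^{-3},\,p/a\},\tag{3.11}$$
$$sp+\ell q/a\le\tfrac15\min\{a^2s,\,a\ell\}.\tag{3.12}$$

If $\ell\ge\frac12$, then (3.11) gives $a^3s+p\le\frac45$, that is, $q\ge a^3s+\frac15$. But (3.12) gives $q\le\frac25a^3s$, a contradiction.

If $s\ge\frac12$, then (3.12) gives $p\le\frac25a\ell$, and (3.11) yields $\max\{\ell,a^{-5}s\}\le\frac4{25}\ell$. This is impossible, since the left side is positive and at least $\ell$.

Hence there is no $\beta$-equilibrium once $t$ is large enough. □

### 3.2 Uncertainty in the Columns Only

In the preceding example, the radius $\rho_2$ keeps the light player off the links of the heavy one. Without it she can copy the heavy player. A polynomial lower bound still holds.

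**Theorem 3.2.** *For every integer $M\ge1$ there is a two-player game on $2M+1$ links, satisfying Assumption 2.1 with $A$ symmetric and $\rho_1=\rho_2=0$, that has no $\frac1{16}M^{1/11}$-equilibrium.*

*Proof.* Let $a=M^{1/22}$ and $\beta=a^2/16$. The links are $L,H_1,\dots,H_M,P_1,\dots,P_M$. Set
$$d_1=1,\qquad d_2=1/t,\qquad\gamma_L=0,\qquad\gamma_{H_i}=1,\qquad\gamma_{P_i}=a^{-9}t.$$
Write $x_H=\sum_ix_{H_i}$ and $x_P=\sum_ix_{P_i}$. Let $A$ be the symmetric matrix with
$$x^\top Ax=a^{-13}(x_L+a\,x_H)^2+a^{-11}\sum_ix_{H_i}^2+2a^{-5}x_Hx_P+K\sum_ix_{P_i}^2 .$$
Its entries are nonnegative. The first two terms are positive definite in the variables $x_L,x_{H_i}$, so we can fix $K$, depending only on $M$, such that $A$ is positive definite.

Suppose that a $\beta$-equilibrium $(x,y/t)$ exists for arbitrarily large $t$. Define $c_1,c_2$ as before, and put
$$s=x_H,\quad\ell=x_L,\quad p=y_P,\quad q=y_L,\quad r=y_H,\quad G=\gamma^\top(x+y/t)\ge s+a^{-9}p.$$
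By (2.4),
$$c_1\ge a^{-11}s^2+\ell G,\qquad c_2\ge a^{-5}sp+a^{-12}\ell r+(a^{-13}\ell+G)\,q.$$

Up to $O(1/t)$, Player 1 would pay at most $4a^{-11}$ for the uniform flow on the $H_i$, and $a^{-13}+a^{-9}p$ on $L$. Thus $c_1=O(1)$ and $G\le\sqrt{2M+1}\,c_1=O(1)$, which implies $x_P=O(1/t)$.

By spreading uniformly over the $P_i$, Player 2 would pay per unit at most
$$a^{-5}s+a^{-11}(G+a^{-9})+O(1/t)\le2a^{-5}G+a^{-20}+O(1/t).$$
By choosing $x/t$, she would pay per unit at most $(1+1/t)c_1$.

We pass to a subsequential limit and keep the notation. Then $s+\ell=p+q+r=1$ and
$$a^{-11}s^2+\ell G\le c_1\le\tfrac1{16}\min\{4a^{-9},\ a^{-11}+a^{-7}p\},\tag{3.13}$$
$$a^{-5}sp+a^{-12}\ell r+(a^{-13}\ell+G)\,q\le\tfrac1{16}\min\{2a^{-3}G+a^{-18},\ a^2c_1\}.\tag{3.14}$$

If $\ell\ge\frac12$, then (3.13) gives $G\le\frac12a^{-9}$, so $p\le\frac12$. As $a\ge1$, the right side of (3.14) is at most $\frac18a^{-12}$ and also at most $\frac18(\frac12a^{-13}+G)$. Hence $r\le\frac14$ and $q\le\frac18$, contrary to $p+q+r=1$.

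If $s\ge\frac12$, then (3.14) gives $p\le\frac18a^7c_1$. By (3.13), $c_1\le\frac1{16}a^{-11}+\frac1{128}c_1$ and $c_1\ge\frac14a^{-11}$, which are incompatible. □

For large $M$, neither example has an exact equilibrium. Consequently, Properties 3.6 and 3.8 of [3] cannot be upgraded to exact convex reformulations. Indeed, if every best-response set were the projection of the solution set of a convex program, these sets would be convex, and Kakutani's theorem would give an equilibrium.

## 4 The Existence of Approximate Equilibria

We now show that the order in Theorem 3.1 is optimal. The following operation shifts a distribution toward a given set. It is continuous even where that set has probability zero.

**Definition 4.1.** Let a finite set $F$ be partitioned into three possibly empty parts $F^1,F^2,F^3$. For a distribution $\pi$ on $F$ and $0<\varepsilon\le1$, the *$j$th tilt* of $\pi$ is the distribution
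$$T^j_\varepsilon\pi=\lambda_j\,\pi|_{F^j}+(1-\lambda_jp_j)\,\pi,\qquad p_j=\pi(F^j),\qquad\lambda_j=\frac{1-\varepsilon}{\max\{p_j,1/3\}}.$$
Here $\pi|_{F^j}$ equals $\pi$ on $F^j$ and zero elsewhere.

**Lemma 4.2.** *The tilt is continuous in $(\varepsilon,\pi)$, and $T^j_1\pi=\pi$. Moreover:*

(i) *$\varepsilon\pi\le T^j_\varepsilon\pi\le4\pi$.*

(ii) *$\frac13\pi\le\frac13\sum_jT^j_\varepsilon\pi\le2\pi$.*

(iii) *If $p_j\ge\frac13$, then $T^j_\varepsilon\pi=(1-\varepsilon)\pi'+\varepsilon\pi$, where $\pi'$ is a distribution on $F^j$ and $\pi'\le3\pi$.*

*Proof.* The first two assertions are clear from the definition. The tilt multiplies $\pi$ by $1+\lambda_j(1-p_j)\in[1,4]$ on $F^j$, and by $1-\lambda_jp_j\in[\varepsilon,1]$ elsewhere. This gives (i) and (ii). For (iii), take $\pi'=\pi|_{F^j}/p_j$. □

**Theorem 4.3.** *Every game on $m$ links that satisfies Assumption 2.1 has a $170\,m^{1/5}$-equilibrium.*

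*Proof.* If $\gamma=0$, each cost is convex in the player's own flow, and Kakutani's theorem gives an exact equilibrium. Assume $\gamma\ne0$ and put $\alpha=m^{1/5}$, so that $\sqrt m=\alpha^{5/2}$.

Each $f_k$ is uniformly continuous and bounded away from zero on $X_k\times W_k$. We can therefore choose a finite set $F_k\subset X_k$ of strictly positive vectors such that
$$\min_{F_k}f_k(\cdot,w)\le1.01\min_{X_k}f_k(\cdot,w)\qquad\text{for all }w\in W_k.\tag{4.15}$$
On $F_k$ we have $g>0$ and $d_k/\sqrt m\le\nu\le d_k$. Partition $F_k$ into three parts $F_k^1,F_k^2,F_k^3$, on each of which $\nu$ varies by a factor at most $m^{1/6}\le\alpha$.

*Step 1: three coupled profiles.* Let $\sigma=(\sigma_k^j)$ consist of a distribution $\sigma_k^j$ on $F_k$ for each player $k$ and each $j\in\{1,2,3\}$. In profile $j$, Player $k$ routes $\langle\sigma_k^j\rangle$. Define
$$w_k^j=\sum_{l\ne k}\langle\sigma_l^j\rangle,\qquad C_k^j=C_k(\cdot,w_k^j),\qquad f_k^j=C_k^j+h,$$
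$$o_k^j=\min_{F_k}f_k^j,\qquad o_k=\min_jo_k^j,\qquad\bar g_k=\frac13\sum_j\sigma_k^j[g],\qquad\bar G_k=\sum_{l\ne k}\bar g_l.$$
We measure how far Player $k$ dominates her opponents by
$$b_k=\min\big\{\alpha,\ \max\{1,(\bar g_k/\bar G_k)^{2/3}\}\big\},$$
and we put
$$\varepsilon_k=b_k^{-3/2},\qquad B_k=\max_{l\ne k}b_l,\qquad\omega_k^j=\min\{o_k^j,\ B_k^{3/2}o_k\}.$$
All these scalars are positive and continuous in $\sigma$.

For a triple $\tau_k=(\tau_k^1,\tau_k^2,\tau_k^3)$ of distributions on $F_k$, let
$$\pi_k^j=\Big(1-\frac1{B_k}\Big)\tau_k^j+\frac{\tau_k^1+\tau_k^2+\tau_k^3}{3B_k},\qquad J_k(\tau_k;\sigma)=\sum_{j=1}^3\frac{\pi_k^j[C_k^j+b_kh]}{\omega_k^j}.\tag{4.16}$$
Associate with $(\sigma,\tau)$ the set of pairs $(\tilde\sigma,\tilde\tau)$ such that $\tilde\sigma_k^j=T^j_{\varepsilon_k}\pi_k^j$ and $\tilde\tau_k$ minimizes $J_k(\cdot\,;\sigma)$. Here $\tilde\sigma$ is a continuous function of $(\sigma,\tau)$, while $J_k$ is jointly continuous and linear in its first argument. Kakutani's theorem therefore gives a pair with
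$$\sigma_k^j=T^j_{\varepsilon_k}\pi_k^j,\qquad\tau_k\in\arg\min J_k(\cdot\,;\sigma)\qquad\text{for all }k,j.$$
We fix this pair. By (4.15), it suffices to find one index $j$ such that
$$f_k^j(\langle\sigma_k^j\rangle)\le168\,\alpha\,o_k^j\qquad\text{for every }k.\tag{4.17}$$

Suppose first that all $b_k=1$. Then $\sigma_k^j=\pi_k^j$ does not depend on $j$, and the minimality of $J_k$ gives $\sigma_k^j[f_k^j]=o_k^j$. We may assume $m>1$, since the theorem is trivial for one link. Then $\alpha>1$, so $b_k=1$ means that $\sigma_k^j[g]=\bar g_k\le\bar G_k=\gamma^\top w_k^j$. By (2.5) and (2.7), the left side of (4.17) is at most $2o_k^j$.

Otherwise exactly one player has $b_k>1$, because $\bar g_k>\bar G_k$ cannot hold for two players. Call her Player 1, and write $b=b_1\le\alpha$ and $\varepsilon=\varepsilon_1$. Then $B_1=1$, while $b_k=1$ and $B_k=b$ for $k\ge2$. Also,
$$\varepsilon=b^{-3/2}=\max\{\alpha^{-3/2},\ \bar G_1/\bar g_1\}.\tag{4.18}$$

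*Step 2: comparison of the profiles.* Since $B_1=1$, the distribution $\pi=\pi_1^j$ does not depend on $j$. Lemma 4.2(i) gives $\sigma_1^i\le4b^{3/2}\sigma_1^j$ for all $i,j$. For $k\ge2$ we have $\sigma_k^j=\pi_k^j$, and (4.16) gives
$$\sigma_k^i\le\tau_k^1+\tau_k^2+\tau_k^3\le3b\,\sigma_k^j.$$
The barycenters satisfy the same inequalities. By Lemma 2.2, for all $i,j$,
$$C_1^i\le3b\,C_1^j,\qquad f_k^i\le4b^{3/2}f_k^j\quad(k\ge2).\tag{4.19}$$
From now on, $j$ is a fixed index with $\pi(F_1^j)\ge\frac13$.

*Step 3: the dominant player.* Choose $y\in F_1$ that attains the value $o_1$ in one of the three profiles. By (4.19), $C_1^i(y)+bh(y)\le3b\,o_1$ for every $i$. Moreover, $\omega_1^i=o_1$ for every $i$. Comparing $\tau_1$ with three point masses at $y$, we obtain
$$\sum_i\pi[C_1^i]+3b\,\pi[h]\le9b\,o_1.$$
Hence
$$\sum_i\pi[C_1^i]\le9\alpha\,o_1,\qquad\pi[h]\le3o_1.\tag{4.20}$$

We claim that
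$$\varepsilon\,\pi[\nu]\,\pi[g]\le9\alpha\,o_1.\tag{4.21}$$
If $\varepsilon=\alpha^{-3/2}$, then (2.6) with $r=\alpha^{5/2}$ bounds the left side by $\alpha\pi[h]\le3\alpha o_1$. Otherwise $\varepsilon=\bar G_1/\bar g_1$ by (4.18). Lemma 4.2(ii) gives $\pi[g]\le3\bar g_1$, so (2.7) and (4.20) yield
$$\varepsilon\,\pi[\nu]\,\pi[g]\le3\pi[\nu]\,\bar G_1=\sum_i\pi[\nu]\,\gamma^\top w_1^i\le\sum_i\pi[C_1^i]\le9\alpha\,o_1.$$
This proves the claim.

By Lemma 4.2(iii), $\sigma_1^j=(1-\varepsilon)\pi'+\varepsilon\pi$, where $\pi'\le3\pi$ is supported on $F_1^j$. Thus $\sigma_1^j[C_1^j]\le3\pi[C_1^j]\le27\alpha o_1$. Expanding the product and using (2.6), (4.20) and (4.21), we get
$$\sigma_1^j[\nu]\,\sigma_1^j[g]\le\pi'[\nu]\,\pi'[g]+6\varepsilon\,\pi[\nu]\,\pi[g]\le\alpha\,\pi'[h]+54\alpha\,o_1\le63\alpha\,o_1.$$
By (2.5), the cost of Player 1 in profile $j$ is at most $90\alpha o_1\le90\alpha o_1^j$.

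*Step 4: the other players.* Let $k\ge2$. For each $i$ let $y^i\in F_k$ attain $o_k^i$, and choose $i_0$ with $o_k^{i_0}=o_k$. Define
$$z^i=\begin{cases}y^i&\text{if }o_k^i\le b^{1/2}o_k,\\ y^{i_0}&\text{otherwise.}\end{cases}$$
In the first case $f_k^i(z^i)=o_k^i=\omega_k^i$. In the second case $\omega_k^i\ge b^{1/2}o_k$, and $f_k^i(z^i)\le4b^{3/2}o_k$ by (4.19). In both cases,
$$f_k^i(z^i)\le4b\,\omega_k^i.$$
Each $z^l$ costs at most $b^{1/2}o_k$ in some profile. So (4.19) also gives
$$f_k^i(z^l)\le4b^2o_k\le4b^2\omega_k^i\qquad\text{for all }i,l.$$
At the point masses on $z^1,z^2,z^3$, each term of $J_k$ in (4.16) is therefore at most $4b+4b^2/b=8b$. By the minimality of $\tau_k$,
$$\sigma_k^j[C_k^j]\le24b\,\omega_k^j\le24\alpha\,o_k^j.\tag{4.22}$$

Finally, (4.18) and Lemma 4.2(ii) and (i) give
$$\sigma_k^j[g]\le3\bar g_k\le3\bar G_1\le3\varepsilon\bar g_1\le6\varepsilon\,\pi[g]\le6\sigma_1^j[g]\le6\gamma^\top w_k^j.$$
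By (2.5), (2.7) and (4.22), the cost of Player $k$ in profile $j$ is at most $7\sigma_k^j[C_k^j]\le168\alpha o_k^j$. This proves (4.17). □

Theorems 3.1 and 4.3 together give (1.3).

**Remark.** Theorem 4.3 cannot be obtained by approximating the costs uniformly by convex functions. Take links $L,H_1,\dots,H_M$ with $\gamma=(0,1,\dots,1)$, $A=\zeta I$, $d_1=1$ and $\rho_1=0$, and put the opponents' flow on $L$. As $\zeta\to0$, the cost of Player 1 tends to $0$ on $L$ and to $M^{-1/2}$ at the uniform flow on the $H_i$. At the midpoint of these two flows it is at least $\frac14$. Hence, if $\phi$ is convex and $\phi\le f_1\le\lambda\phi$, then $\lambda\ge\frac12\sqrt M-o(1)$.

**Remark.** Suppose that the columns in Assumption 2.1(b) are bounded in the $\ell_\theta$-norm, where $1\le\theta<\infty$. Then the dual norm replaces $\|x\|$ in (2.4) and in the definition of $\nu$. It is convex and monotone, and on the unit simplex it ranges from $m^{-1/\theta}$ at the center to $1$ at the vertices. The proof of Theorem 3.1 applies with $a=M^{1/(5\theta)}$, and that of Theorem 4.3 with $\alpha=m^{2/(5\theta)}$ and with $m^{1/\theta}$ in place of $\sqrt m$. Thus (1.3) holds with the exponent $2/(5\theta)$.

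## 5 Conclusions

For prescribed demands and nonnegative positive definite cost matrices, with uncertainty in the columns and in the opponents' flows, the best approximation factor that can always be attained is $\Theta(m^{1/5})$. This limits every improvement of the corresponding relaxation in [3]. It also shows that the price of anarchy, which refers to exact equilibria, can be undefined in this model.

Two questions remain open. When all $\rho_k$ vanish, we have only shown that the worst-case factor is $\Omega(m^{1/11})$ for odd $m$ and $O(m^{1/5})$. Also, Theorem 4.3 rests on a fixed point argument, and we do not know whether an $O(m^{1/5})$-equilibrium can be computed in polynomial time.
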